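\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Closed-Loop $H_2/H_\infty$ Control for Mean-Field Stochastic Systems with Affine Terms: Solvability Above an Attenuation Ratio of Sharp Order $n/\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
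\maketitle

\begin{abstract}
This paper studies the finite-horizon $H_2/H_\infty$ Nash game for linear mean-field stochastic systems with bounded deterministic coefficients, adapted affine terms, and $(x,u,v)$-dependent noise. The closed-loop theorem of Fang, Moon, Tang and Meng assumes that four coupled differential Riccati equations (CDREs) and a system of offset equations can be solved. We prove that the CDREs are uniquely solvable, and construct the offsets, under a dimension-free condition on a single comparison controller. It follows that a closed-loop equilibrium with attenuation level $\gamma$ exists whenever $\gamma>(16+o(1))(n/\log n)\gamma_\infty$. Here $n\to\infty$ is the state dimension, $\gamma_\infty$ is the optimal state-feedback $H_\infty$ level, and the bound is uniform in the horizon and the coefficients. Deterministic time-varying examples show that $16$ cannot be replaced by a number below $1$.
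\end{abstract}

\section{Introduction}

Mixed $H_2/H_\infty$ design asks for a controller that keeps the disturbance gain below a level $\gamma$ and spends little output energy against the worst disturbance. Limebeer, Anderson and Hendel \cite{LAH} expressed this as a nonzero-sum game and characterized its feedback equilibria by cross-coupled Riccati equations. Chen and Zhang \cite{CZ} allowed state-dependent noise. Sun and Yong \cite{SY} gave a Riccati characterization for general linear-quadratic (LQ) stochastic two-person games.

In \cite{WMSS}, Wang, Meng, Shen and Shi treated mean-field systems with $(x,u,v)$-dependent noise. Fang, Moon, Tang and Meng \cite{FMTM} added affine terms. Their main result, Theorem 4.7, produces a closed-loop equilibrium provided that four CDREs, two backward stochastic differential equations (BSDEs) and two ordinary differential equations have solutions. Han, Ji and Zhang \cite{HJZ} considered Poisson jumps, and Xiao, Yang and Meng \cite{XYM} considered partial observation.

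These results reduce the game to the coupled equations, whose solvability is a separate question. For deterministic Nash games, Freiling, Jank and Abou-Kandil \cite{FJA} gave sufficient conditions by comparison methods. Recently Shen, Zhang, Meng and Tang \cite{SZMT} proved short-horizon solvability of the stochastic $H_2/H_\infty$ equations in Hilbert spaces, and global solvability for one heat-equation model. For general coefficients they keep global solvability as a hypothesis.

Attenuation at level $\gamma$ requires $\gamma>\gamma_\infty$. We determine, up to a constant factor, how large $\gamma/\gamma_\infty$ must be to guarantee an equilibrium in dimension $n$. The contributions are the following.
\begin{itemize}
\item \textbf{A dimension-free solvability criterion.} Theorem \ref{thm:main} replaces the solvability hypotheses of \cite[Theorem 4.7]{FMTM} by the inequality $C\|L_K\|e^{c\cN_K/\gamma}\le\gamma$. Here $c>8$, $C$ depends only on $c$, and $K$ is any state feedback. The quantities $\|L_K\|$ and $\cN_K$ are its disturbance gain and a sum of Hankel-type singular values. Neither involves the CDREs.
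\item \textbf{The sharp order in the dimension.} The least ratio $\gamma/\gamma_\infty$ that guarantees solvability for all $n$-dimensional systems lies between $(1-o(1))n/\log n$ and $(16+o(1))n/\log n$ (Theorem \ref{thm:order}).
\end{itemize}

Several classical ideas enter the proofs. Lemma \ref{lem:matrix} is a relative form of the bound of a gain by twice the sum of the Hankel singular values, due to Enns \cite{Enns} and Glover \cite{Glover}. Widely separated poles, which we use in the examples, are the standard way to show that their bound is tight. The stopping-time induction is in the spirit of John and Nirenberg \cite{JN}. The verification argument and the local existence step are standard; compare \cite{SY,FMTM,SZMT}.

Section 2 formulates the problem. Section 3 proves an a priori gain estimate. Section 4 establishes closed-loop solvability and its sharpness, and Section 5 concludes.

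\section{Preliminaries}
\subsection{Basic Notations}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_s\}$, and fix $0\le t<T$.
\begin{itemize}
\item $L^2_{\mathbb F}$ denotes the square-integrable progressively measurable processes. We write $\ip{y}{y'}_{[\alpha,\beta]}=\E\int_\alpha^\beta\ip{y}{y'}\,ds$, and $\|y\|_{[\alpha,\beta]}$ for the norm.
\item A \emph{pair} is a matrix $F=\diag(F^{\rm f},F^{\rm m})$ with a fluctuation block and a mean block of equal size. It acts on random vectors by
\[
F\xi=F^{\rm f}(\xi-\E\xi)+F^{\rm m}\E\xi .
\]
Products and transposes of pairs correspond to compositions and $L^2$-adjoints. We put $F^\circ=\diag(F^{\rm f},F^{\rm f})$.
\item For a symmetric pair, $|\xi|_F^2=\E\ip{F\xi}{\xi}$. For $s>0$ this form on $L^2(\mathcal F_s;\R^n)$ determines $F$. Inequalities between continuous pairs extend to $s=0$ by continuity.
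\item $F^\dagger$ is the Moore--Penrose inverse, and $\|\cdot\|_{\rm HS}$ is the Frobenius norm.
\end{itemize}

\subsection{Problem Statement}

Consider the system of \cite{FMTM}:
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
dX&=\{A_1X+\bar A_1\E X+B_1u+\bar B_1\E u+C_1v+\bar C_1\E v+b\}\,ds\\
&\quad+\{A_2X+\bar A_2\E X+B_2u+\bar B_2\E u+C_2v+\bar C_2\E v+\sigma\}\,dW,\\
z&=(QX,\,N_1u),\qquad X(t)=\xi\in L^2(\mathcal F_t;\R^n),
\end{aligned}\right.
\end{equation}
with $u(s)\in\R^{n_u}$ and $v(s)\in\R^{n_v}$.

\begin{ass}\label{ass}
The matrix coefficients are deterministic, measurable and bounded, $N_1^\top N_1=I$, and $b,\sigma\in L^2_{\mathbb F}$.
\end{ass}

This assumption is in force throughout. From now on $A_i$ denotes the pair $\diag(A_i,A_i+\bar A_i)$, likewise for $B_i$ and $C_i$, and $Q$ denotes $\diag(Q,Q)$. A \emph{feedback} is a bounded measurable deterministic pair-valued function. The costs are
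\[
J_1=\gamma^2\|v\|_{[t,T]}^2-\|z\|_{[t,T]}^2,\qquad J_2=\|z\|_{[t,T]}^2 .
\]
A \emph{trajectory} is a solution of the state equation with $b=\sigma=0$, started at any time in $[t,T]$. For a feedback $K$, let $L_K$ be the map $v\mapsto z$ along trajectories with $u=KX$ and $X(t)=0$. Put $\gamma_\infty=\inf_K\|L_K\|$.

\begin{pro}\label{pro}
Find feedbacks $U,V$ and offsets $U_0,V_0\in L^2_{\mathbb F}$ such that $\|L_U\|<\gamma$ and, for every $\xi$:
\begin{itemize}
\item[(i)] against the law $u=UX+U_0$, the law $v=VX+V_0$ minimizes $J_1$ over all $v\in L^2_{\mathbb F}$;
\item[(ii)] against the law $v=VX+V_0$, the law $u=UX+U_0$ minimizes $J_2$ over all $u\in L^2_{\mathbb F}$.
\end{itemize}
\end{pro}

A strategy satisfying (i) and (ii) is a \emph{closed-loop Nash equilibrium}. Problem \ref{pro} contains both conclusions of \cite[Theorem 4.7]{FMTM}. We allow measurable feedbacks because the coefficients are only measurable. The feedbacks constructed below are continuous when the coefficients are.

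Set $\cA_i=A_i+B_iU+C_iV$ and $\mathcal LF=\dot F+F\cA_1+\cA_1^\top F+\cA_2^\top F^\circ\cA_2$. For symmetric pairs $P_1,P_2$, the four CDREs of \cite{FMTM} read
\begin{gather}
\begin{gathered}
\mathcal LP_1-Q^\top Q-U^\top U+\gamma^2V^\top V=0,\qquad \mathcal LP_2+Q^\top Q+U^\top U=0,\\
P_1(T)=P_2(T)=0,
\end{gathered}\label{eq:lyap}\\
U+B_1^\top P_2+B_2^\top P_2^\circ\cA_2=0,\qquad \gamma^2V+C_1^\top P_1+C_2^\top P_1^\circ\cA_2=0.\label{eq:gain}
\end{gather}
The mean blocks are called $\Pi_1,\Pi_2$ there. A \emph{solution of the CDREs} consists of absolutely continuous $P_1,P_2$ and feedbacks $U,V$ satisfying these equations a.e., with $\Lambda=\gamma^2I+C_2^\top P_1^\circ C_2$ uniformly positive definite. By \eqref{eq:lyap}, $P_2\ge0$, so $\Theta=I+B_2^\top P_2^\circ B_2\ge I$.

Given a solution, write $S=-P_1$, $D=P_1+P_2$ and $\hat u=\Theta^{1/2}(u-UX)$. It\^o's formula gives the following identities along trajectories:
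\begin{align}
\|z\|^2_{[\alpha,\beta]}+|X(\beta)|^2_{P_2}&=|X(\alpha)|^2_{P_2}+\|\hat u\|^2_{[\alpha,\beta]}&&\text{if }v=VX,\label{eq:I1}\\
\|z\|^2_{[\alpha,\beta]}+|X(\beta)|^2_{S}&=|X(\alpha)|^2_{S}+\gamma^2\|v\|^2_{[\alpha,\beta]}-\|\Lambda^{1/2}(v-VX)\|^2_{[\alpha,\beta]}&&\text{if }u=UX.\label{eq:I2}
\end{align}

\begin{lem}\label{lem:rho}
For any feedbacks $K,U,V$ there is a feedback $\rho$ with the following property. Every trajectory on $[\alpha,T]$ with $u=UX$ and $v=VX$ satisfies $L_K^*z=\rho X$ on $[\alpha,T]$, where $z$ is extended by zero.
\end{lem}

\begin{proof}
Solve the linear equation
\[
\dot R+(A_1+B_1K)^\top R+R\cA_1+(A_2+B_2K)^\top R^\circ\cA_2+Q^\top Q+K^\top U=0,\quad R(T)=0,
\]
and put $\rho=C_1^\top R+C_2^\top R^\circ\cA_2$. Let $y$ vanish before $\alpha$, and let $X^y$ be the state that defines $L_Ky$. It\^o's formula for $\E\ip{X^y}{RX}$ gives $\ip{L_Ky}{z}_{[\alpha,T]}=\ip{y}{\rho X}_{[\alpha,T]}$.
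\end{proof}

We use one result of mean-field LQ theory \cite{Yong,Sun}. The problem of minimizing $\|z\|^2_{[s,T]}$ over trajectories with $v=0$ and $X(s)=\xi$ is solved by a feedback independent of $(s,\xi)$. Its value is $|\xi|^2_{P_0(s)}$, where the continuous pair $P_0\ge0$ solves the standard Riccati equations. Let $z^0$ be the optimal output. By Lemma \ref{lem:rho} there is a continuous pair $O_K\ge0$, the solution of a Lyapunov equation, such that
\[
|\xi|^2_{O_K(s)}=\|L_K^*z^0\|^2_{[s,T]} .
\]

\begin{defn}
The \emph{nuclear gain} of a feedback $K$ is
\[
\cN_K=\sup_{s\in[t,T]}\tr\big(O_K(s)^{1/2}P_0(s)^\dagger O_K(s)^{1/2}\big)^{1/2}.
\]
\end{defn}

Since $O_K\le\|L_K\|^2P_0$ and these pairs have size $2n$,
\begin{equation}\label{eq:Nn}
\cN_K\le 2n\|L_K\| .
\end{equation}

\section{An A Priori Gain Estimate for the Coupled Riccati Equations}

In this section $\gamma=1$. Fix a feedback $K$, put $\eps=\|L_K\|$ and $\cN=\cN_K$, and suppose that the CDREs have a solution on $[t_0,T]\subset[t,T]$. A star marks the trajectory with $u^*=UX^*$, $v^*=VX^*$ and $X^*(\alpha)=\xi$. Thus
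\[
\|z^*\|_{[\alpha,T]}=|\xi|_{P_2},\qquad \|v^*\|_{[\alpha,T]}=|\xi|_D,\qquad L_K^*z^*=\rho X^*\ \text{on }[\alpha,T].
\]
In particular $D\ge0$. Taking $v=0$ in \eqref{eq:I2} gives $P_0\le S\le P_2$.

We estimate how strongly the disturbance feedback reacts when the controller deviates. Define
\[
g(\alpha,\beta)=\sup\big\{\|v\|_{[\alpha,\beta]}:\ v=VX,\ X(\alpha)=0,\ \|\hat u\|_{[\alpha,\beta]}\le1\big\}.
\]
This number increases with the interval. The standard state estimate gives $g(\alpha,\beta)=O(\sqrt{\beta-\alpha})$, with a constant depending only on $T$ and on bounds for the coefficients and for $U,V$.

\begin{lem}\label{lem:local}
Suppose that $g(t_0,T)\le G$, where $G\ge1$ and $\theta:=\eps G^2\le1/100$. Then $P_2\le2P_0$, and for $t_0\le\alpha\le\beta\le T$,
\begin{align}
\|\rho X^*\|_{[\alpha,T]}&\le(1+10\theta)|\xi|_{O_K},\label{eq:comp}\\
\|v^*\|_{[\alpha,\beta]}&\le(1+6\theta)\big(1+g(\alpha,\beta)\big)\|\rho X^*\|_{[\alpha,\beta]}+30\theta\|\rho X^*\|_{[\beta,T]}.\label{eq:local}
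\end{align}
\end{lem}

\begin{proof}
Unmarked norms and inner products are over $[\alpha,T]$. Put $r=\|\rho X^*\|\le\eps|\xi|_{P_2}$.

\textbf{Step 1: a decomposition.} Let $(X,u,v)$ be any trajectory with $X(\alpha)=0$. Define a trajectory $X''$ from zero by $u''=KX''$ and $v''=v-V(X-X'')$. The difference $X'=X-X''$ satisfies $v'=VX'$. By \eqref{eq:I1} and its polarization, $\|\hat u'\|=\|z'\|$ and $\ip{z'}{z^*}=0$. Also $z''=L_Kv''$ and $\|v''\|\le\|v\|+G\|\hat u'\|$. Since $\eps G\le1/2$, we obtain
\begin{equation}\label{eq:dec}
\|\hat u'\|\le\|z\|+\eps\|v''\|,\qquad \|v''\|\le2(\|v\|+G\|z\|),\qquad \ip{z}{z^*}=\ip{v''}{\rho X^*}.
\end{equation}
If in addition $u=UX$, then \eqref{eq:I2} and its polarization give
\begin{equation}\label{eq:foc}
\|z\|\le\|v\|,\qquad \ip{v}{v^*}=\ip{z}{z^*}=\ip{v''}{\rho X^*}.
\end{equation}
Choosing the input $v=v^*$ yields
\begin{equation}\label{eq:D}
\|v^*\|\le4Gr,\qquad\text{hence}\qquad D\le16\eps^2G^2P_2 .
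\end{equation}

\textbf{Step 2: comparison with the LQ problem.} Let $z^0$ be the optimal LQ output from $(\alpha,\xi)$. Put $a=\|z^*-z^0\|$, $r_0=|\xi|_{O_K}$ and $\bar r=\max(r,r_0)$. Applying \eqref{eq:dec} to the difference of the two trajectories gives
\[
\ip{z^*-z^0}{z^*}\le(8G\bar r+2Ga)\bar r .
\]
The process $z^*-z^0-L_Kv^*$ is the output of a trajectory with zero initial state and zero disturbance. By optimality it is orthogonal to $z^0$, so $|\ip{z^*-z^0}{z^0}|\le4G\bar r^2$. Hence $a^2\le12G\bar r^2+2Ga\bar r$, which gives $a\le5G\bar r$.

Now $\bar r\le r_0+\eps a\le r_0+5\theta\bar r$, which proves \eqref{eq:comp}. Since $r_0\le\eps\|z^0\|$, we also get $a\le\|z^0\|/10$, and so $P_2\le2P_0$.

\textbf{Step 3: localization.} Let $\|y\|_{[\alpha,\beta]}=1$. Take the trajectory from zero with $u=UX$, with $v=y$ on $[\alpha,\beta]$, and with $v=VX$ afterwards. By \eqref{eq:I2}, $\|z\|^2_{[\alpha,\beta]}+|X(\beta)|_S^2\le1$. By \eqref{eq:D}, $S\ge(1-16\theta^2)P_2$. Therefore
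\[
\|z\|\le1+\theta,\qquad \|v\|_{[\beta,T]}=|X(\beta)|_D\le5\eps G .
\]
Then \eqref{eq:dec} gives $\|v''\|\le5G$, $\|z''\|\le5\eps G$ and $\|\hat u'\|\le1+6\theta$. It follows that
\[
\|v''\|_{[\alpha,\beta]}\le1+(1+6\theta)g(\alpha,\beta).
\]
On $[\beta,T]$ we have $v''=VX''$, so \eqref{eq:I1} applies to $X''$ there and gives
\[
\|v''\|_{[\beta,T]}\le|X''(\beta)|_D+G\|\hat u''\|_{[\beta,T]}\le2G\|z''\|\le10\theta .
\]
By \eqref{eq:foc}, $\ip{y}{v^*}_{[\alpha,\beta]}=\ip{v''}{\rho X^*}-\ip{v}{v^*}_{[\beta,T]}$. By \eqref{eq:D} at time $\beta$, the last inner product has modulus at most $20\theta\|\rho X^*\|_{[\beta,T]}$. Taking the supremum over $y$ proves \eqref{eq:local}.
\end{proof}

Inequality \eqref{eq:local} bounds the free response on an interval by the gain on that interval. The next lemma leads to a bound in the opposite direction. Its constant depends on a \emph{difference} of traces, and such differences add up over nested intervals.

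\begin{lem}\label{lem:matrix}
Let $\mathcal U,\mathcal K$ be Hilbert spaces and $\mathsf T=(\mathsf A,\mathsf B):\R^n\oplus\mathcal U\to\mathcal K$ a contraction. Let $F_+\ge0$ act on $\mathcal K$, let $\Gamma\ge0$ act on $\R^n$, and put $F=\Gamma+\mathsf A^*F_+\mathsf A$. Suppose that $e\ge0$, $\delta>0$ and
\[
\|F\|\le e^2,\qquad\|F_+\|\le e^2,\qquad \tr F^{1/2}-\tr\Gamma^{1/2}\le\delta .
\]
Put $\mu=(\sqrt{2\delta}+\sqrt e)^2+e$. Then, for $x_+=\mathsf Ax+\mathsf Bw$,
\begin{equation}\label{eq:step}
\ip{F_+^{1/2}x_+}{x_+}+\mu^{-1}\ip{\Gamma x}{x}\le\ip{F^{1/2}x}{x}+\mu|w|^2 .
\end{equation}
\end{lem}

\begin{proof}
By approximation we may assume $\Gamma>0$. We have $(\mathsf T^*F_+^{1/2}\mathsf T)^2\le\mathsf T^*F_+\mathsf T$, and the square root is operator monotone. Hence
\[
\mathsf T^*F_+^{1/2}\mathsf T\le(\mathsf T^*F_+\mathsf T)^{1/2}=:\begin{pmatrix}R_0&R\\R^*&R_1\end{pmatrix},\qquad\|R_1\|\le e .
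\]
Squaring the block matrix gives $R_0^2+RR^*=F-\Gamma$. Put $\Gamma'=\Gamma+RR^*=F-R_0^2$ and $E=F^{1/2}-R_0>0$. Then $\Gamma'=EF^{1/2}+F^{1/2}E-E^2$, so
\[
\|E^{-1/2}\Gamma'^{1/2}-E^{1/2}\|_{\rm HS}^2=\tr(E^{-1}\Gamma')+\tr E-2\tr\Gamma'^{1/2}=2\tr F^{1/2}-2\tr\Gamma'^{1/2}\le2\delta .
\]
As $\|E\|\le e$, this gives $\|E^{-1/2}\Gamma'^{1/2}\|^2\le\mu_0:=\mu-e$, that is, $\Gamma'\le\mu_0E$. Consequently
\[
\ip{F_+^{1/2}x_+}{x_+}\le\ip{F^{1/2}x}{x}-\mu_0^{-1}\big(\ip{\Gamma x}{x}+|R^*x|^2\big)+2\ip{R^*x}{w}+e|w|^2 .
\]
Completing the square in $R^*x$ proves \eqref{eq:step}.
\end{proof}

\begin{lem}\label{lem:boot}
For every $c>8$ there is $C$, depending only on $c$, with the following property. Suppose that $C\eps e^{c\cN}\le1$, and put $c'=2+c/4$ and $G=2e^{c'\cN}$. Then $\eps G^2\le1/100$, and
\[
g(t_0,T)\le G\quad\Longrightarrow\quad g(t_0,T)\le G-1 .
\]
\end{lem}

\begin{proof}
Note that $4<c'<c/2$. Fix $c''\in(4,c')$ and then $\Delta>0$ so small that
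\begin{equation}\label{eq:Delta}
1-4\Delta(1+\Delta)>e^{-c''\Delta}\ge1/2 .
\end{equation}
We have $\theta=\eps G^2\le4C^{-1}e^{-(c-2c')\cN}$. Thus $\eps$, $\theta$ and $\theta\cN$ tend to zero as $C\to\infty$, uniformly over all systems. Every smallness requirement below is met by taking $C$ large. In particular we assume $\theta\le1/100$ and $\omega:=30\theta/\sqrt\Delta\le1$.

\textbf{Step 1: a trace attached to each interval.} Let $H(s)=P_2(s)+\iota e^{\lambda(T-s)}I$. If $\lambda$ is large and then $\iota>0$ is small, \eqref{eq:I1} and It\^o's formula give
\begin{equation}\label{eq:contr}
|X(s')|_H^2\le|X(s)|_H^2+(1+\Delta)\|\hat u\|^2_{[s,s']}\qquad\text{whenever }v=VX .
\end{equation}
For a pair $F\ge0$ put $\nu_s(F)=\tr(H(s)^{-1/2}FH(s)^{-1/2})^{1/2}$. This is increasing in $F$, and
\begin{equation}\label{eq:submod}
\nu_s(\Gamma+N)-\nu_s(\Gamma)\le\nu_s(\Gamma_0+N)-\nu_s(\Gamma_0)\qquad(\Gamma\ge\Gamma_0\ge0,\ N\ge0).
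\end{equation}
Indeed, after normalizing $H(s)=I$ and for $\Gamma_0>0$, the left side equals $\frac12\int_0^1\tr((\Gamma+rN)^{-1/2}N)\,dr$. This decreases in $\Gamma$, and the singular case follows by continuity.

Define continuous pairs $O(s,s')$ and $D(s,s')$ by
\[
|\xi|_{O(s,s')}=\|\rho X^*\|_{[s,s']},\qquad|\xi|_{D(s,s')}=\|v^*\|_{[s,s']},\qquad X^*(s)=\xi,
\]
and write $\nu(s,s')=\nu_s(O(s,s'))$. Since $H\ge P_2\ge P_0$, \eqref{eq:comp} gives
\begin{equation}\label{eq:nu}
O(s,T)\le\eps^2H(s),\qquad\nu(s,T)\le(1+10\theta)\cN .
\end{equation}
Here we used $O_K^{1/2}H^{-1}O_K^{1/2}\le O_K^{1/2}P_0^\dagger O_K^{1/2}$, which holds because the range of $O_K$ lies in that of $P_0$.

\textbf{Step 2: one partition.} Let $\alpha=s_0<\dots<s_l=\beta$ satisfy
\begin{equation}\label{eq:cuts}
\nu(s_j,\beta)-\nu(s_j,s_{j+1})\le\Delta,\qquad1\le j<l .
\end{equation}
We claim that
\begin{equation}\label{eq:rec}
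1+g(\alpha,\beta)\le e^{c''\Delta}\max_j\big(1+g(s_j,s_{j+1})\big).
\end{equation}
Put $k=(1+\Delta)(1+6\theta)^2(1+g(\alpha,\beta))^2$ and $F(s,s')=O(s,s')+D(s,s')/k$. Square \eqref{eq:local}, using $(p+q)^2\le(1+\Delta)(p^2+q^2/\Delta)$. For $s\in[\alpha,\beta]$ this gives
\[
F(s,\beta)\le2O(s,\beta)+\omega^2O(s,T)\le4\eps^2H(s).
\]
Let $s=s_j$ and $s'=s_{j+1}$ with $j\ge1$. Applying the first inequality at time $s'$ to $X^*(s')$ yields
\[
F(s,\beta)\le F(s,s')+N+N+\omega^2O(s,T),\qquad N=O(s,\beta)-O(s,s').
\]
Add the last three terms one at a time. Use \eqref{eq:submod} with $\Gamma_0=O(s,s')$ for the first two and with $\Gamma_0=0$ for the third. By \eqref{eq:nu} and \eqref{eq:cuts},
\begin{equation}\label{eq:delta}
\nu_s(F(s,\beta))-\nu_s(F(s,s'))\le\delta:=2\Delta+2\omega\cN .
\end{equation}
Each of the two blocks contributes a nonnegative amount to the left side, so \eqref{eq:delta} also holds for each block separately.

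Choose an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(\mathcal F_s;\R)$. A trajectory on $[s,s']$ is an orthogonal sum of processes $\phi_iX_i$, where $X_i$ is adapted to the increments of $W$ after $s$ and $X_i(s)\in\R^n$. Pairs and stochastic integration preserve each summand. At time $s$ a pair acts by its mean block for $i=0$ and by its fluctuation block for $i\ge1$.

Apply Lemma \ref{lem:matrix} to each summand, with
\[
x=H(s)^{1/2}X(s),\qquad x_+=H(s')^{1/2}X(s'),\qquad w=\sqrt{1+\Delta}\,\hat u,\qquad e=2\eps .
\]
The roles of $F,\Gamma,F_+$ are played by $F(s,\beta)$, $F(s,s')$, $F(s',\beta)$ in these coordinates, and \eqref{eq:contr} is the contraction property. Summing over $i$ gives \eqref{eq:step} for the whole trajectory on $[s_j,s_{j+1}]$, $j\ge1$. If $X(\alpha)=0$, then \eqref{eq:step} holds for $j=0$ too, because $e\le\mu$. Telescoping gives
\[
\sum_j|X(s_j)|^2_{D(s_j,s_{j+1})}\le k(1+\Delta)\mu^2\|\hat u\|^2_{[\alpha,\beta]} .
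\]
On each subinterval, $v$ is the free response from $X(s_j)$ plus the response to $\hat u$ from zero. Hence
\[
g(\alpha,\beta)\le\max_jg(s_j,s_{j+1})+(1+\Delta)(1+6\theta)\mu\,\big(1+g(\alpha,\beta)\big).
\]
As $C\to\infty$, the factor $(1+\Delta)(1+6\theta)\mu$ tends to $4\Delta(1+\Delta)$. So \eqref{eq:Delta} gives \eqref{eq:rec}.

\textbf{Step 3: induction.} We show that, for integers $m\ge1$,
\begin{equation}\label{eq:ind}
\max_{s\in[\alpha,\beta]}\nu(s,\beta)\le m\Delta\quad\Longrightarrow\quad1+g(\alpha,\beta)\le e^{c''m\Delta}.
\end{equation}
For $m=1$ every partition satisfies \eqref{eq:cuts}, and we let the mesh tend to zero in \eqref{eq:rec}.

Assume \eqref{eq:ind} for $m$, and let $\nu(\cdot,\beta)\le(m+1)\Delta$ on $[\alpha,\beta]$. Choose partition points backwards from $\beta$. Given a point $s'$, the next one is the smallest $s\in[\alpha,s']$ such that $\nu(\cdot,s')\le m\Delta$ on $[s,s']$. If $s>\alpha$, then $\nu(s,s')=m\Delta$. Since $\nu$ is uniformly continuous and vanishes on the diagonal, we reach $\alpha$ in finitely many steps. This partition satisfies \eqref{eq:cuts}, and the induction hypothesis applies to each subinterval. Thus \eqref{eq:rec} proves \eqref{eq:ind} for $m+1$.

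Finally, \eqref{eq:nu} and \eqref{eq:ind} give $1+g(t_0,T)\le e^{c''\Delta}e^{c''(1+10\theta)\cN}\le G$.
\end{proof}

\section{The Mean-Field Stochastic $H_2/H_\infty$ Problem with Affine Terms}

\subsection{Closed-Loop Solvability}

For a strategy $(U,U_0;V,V_0)$ put $b_0=B_1U_0+C_1V_0+b$ and $\sigma_0=B_2U_0+C_2V_0+\sigma$. Put also $\ell_1=\gamma^2V^\top V_0-U^\top U_0$ and $\ell_2=U^\top U_0$. The offsets will be determined by the mean-field BSDEs
\begin{equation}\label{eq:bsde}
d\eta_i=-\big[\cA_1^\top\eta_i+\cA_2^\top(\zeta_i+P_i^\circ\sigma_0)+P_ib_0+\ell_i\big]ds+\zeta_i\,dW,\qquad\eta_i(T)=0,
\end{equation}
for $i=1,2$, together with
\begin{equation}\label{eq:off}
U_0+B_1^\top\eta_2+B_2^\top(\zeta_2+P_2^\circ\sigma_0)=0,\qquad\gamma^2V_0+C_1^\top\eta_1+C_2^\top(\zeta_1+P_1^\circ\sigma_0)=0 .
\end{equation}
These take the place of the BSDEs and ordinary equations in \cite{FMTM}. The term $-U^\top U_0$, which comes from $-|u|^2$ in $J_1$, is absent there. We therefore verify our equations directly.

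\begin{lem}\label{lem:ver}
(i) A solution of the CDREs on $[t,T]$, together with a square-integrable adapted solution of \eqref{eq:bsde}--\eqref{eq:off}, solves Problem \ref{pro}.

(ii) Conversely, take a closed-loop Nash equilibrium, and define $P_i$ and $(\eta_i,\zeta_i)$ by the linear equations \eqref{eq:lyap} and \eqref{eq:bsde}. Then the mean blocks of \eqref{eq:gain} hold. If $t>0$, then all of \eqref{eq:gain} and \eqref{eq:off} hold.
\end{lem}

\begin{proof}
Take any strategy, with outcome $(X^*,u^*,v^*)$, and let \eqref{eq:lyap} and \eqref{eq:bsde} hold. Put $p_i=P_iX^*+\eta_i$ and $q_i=P_i^\circ(\cA_2X^*+\sigma_0)+\zeta_i$. Then
\[
dp_i=-(\cA_1^\top p_i+\cA_2^\top q_i+f_i)\,ds+q_i\,dW,\qquad p_i(T)=0,
\]
where $f_2=Q^\top QX^*+U^\top u^*$ and $f_1=\gamma^2V^\top v^*-f_2$.

Every unilateral deviation has the form $u=UX+U_0+w$ or $v=VX+V_0+w$ with $w\in L^2_{\mathbb F}$. By It\^o's formula for $\E\ip{p_i}{X-X^*}$, the parts of $J_2$ and $J_1$ that are linear in $w$ are, respectively,
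\[
2\ip{u^*+B_1^\top p_2+B_2^\top q_2}{w}_{[t,T]},\qquad2\ip{\gamma^2v^*+C_1^\top p_1+C_2^\top q_1}{w}_{[t,T]} .
\]
In each case the first argument is $\Xi X^*+\chi$, where $\Xi$ and $\chi$ are the corresponding left sides of \eqref{eq:gain} and \eqref{eq:off}.

(i) The linear parts vanish. By \eqref{eq:I1} and \eqref{eq:I2}, the quadratic parts are $\|\Theta^{1/2}w\|^2$ and $\|\Lambda^{1/2}w\|^2$. So the strategy is an equilibrium. Moreover $\gamma^2\|v\|^2-\|L_Uv\|^2=\|\Lambda^{1/2}(v-VX)\|^2$. The map $v\mapsto v-VX$ has a bounded inverse, obtained by solving the closed-loop equation. Hence $\|L_U\|<\gamma$.

(ii) Now $\Xi X^*+\chi=0$ for every $\xi$. Subtracting the case $\xi=0$ gives $\Xi X=0$ along all closed-loop trajectories started at time $t$. The flow of $\E X$ is invertible, so $\Xi^{\rm m}=0$. If $t>0$, take $\xi=\phi x$ with $x\in\R^n$ and $\phi\ne0$ centered and $\mathcal F_t$-measurable. Then $X=\phi\,\Phi x$ is centered, where $\Phi$ is the invertible fundamental matrix of the fluctuation equation. Hence $\Xi^{\rm f}=0$, and then $\chi=0$.
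\end{proof}

\begin{thm}\label{thm:main}
For every $c>8$ there is $C$, depending only on $c$, with the following property. Let Assumption \ref{ass} hold, let $\gamma>0$, and suppose that some feedback $K$ satisfies
\begin{equation}\label{eq:crit}
C\,\|L_K\|\exp(c\,\cN_K/\gamma)\le\gamma .
\end{equation}
Then:
\begin{itemize}
\item[(i)] The CDREs have a unique solution on $[t,T]$, and $P_0\le-P_1\le P_2\le2P_0$.
\item[(ii)] For all $b,\sigma\in L^2_{\mathbb F}$, the system \eqref{eq:bsde}--\eqref{eq:off} has a unique square-integrable adapted solution.
\item[(iii)] The resulting strategy solves Problem \ref{pro}. If $t>0$, it is the only closed-loop Nash equilibrium.
\end{itemize}
\end{thm}

\begin{proof}
Rescaling $v$ divides $\gamma$, $\|L_K\|$ and $\cN_K$ by the same number, so we may assume $\gamma=1$. Take $C$ and $G$ from Lemma \ref{lem:boot}, and put $\eps=\|L_K\|\le1/100$.

\textbf{Step 1: the equations for $U$ and $V$.} Let $s\in(t,T)$ be a Lebesgue point of $C_2$, and let $y\in L^2(\mathcal F_s;\R^{n_v})$. Apply $u=KX$ and $v=h^{-1/2}y\mathbf 1_{[s,s+h]}$ from the zero state. As $h\to0$,
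\[
X(s+h)=h^{-1/2}C_2(s)y\,(W(s+h)-W(s))+o(1)\quad\text{in }L^2 .
\]
The leading term is centered, and $|X(s+h)|_{P_0}\le\|L_Kv\|\le\eps\|v\|$. Therefore $C_2^\top P_0^\circ C_2\le\eps^2I$ a.e.

Equations \eqref{eq:gain} are linear in $(U,V)$, with coefficient matrix
\[
\mathcal M=\begin{pmatrix}\Theta&B_2^\top P_2^\circ C_2\\C_2^\top P_1^\circ B_2&\Lambda\end{pmatrix}.
\]
Let $\mathcal Z(s)$ be the set of $(P_1,P_2)$ with $0\le-P_1\le P_2\le2P_0(s)$. On this set, with $Y=P_2^\circ$, we have $\|Y^{1/2}C_2\|^2\le1/2$ and $\Lambda\ge I/2$. The Schur complement of $\Theta$ in $\mathcal M$ is
\[
I-C_2^\top S^\circ(I+B_2B_2^\top Y)^{-1}C_2 .
\]
The subtracted matrix has norm at most $1/2$, because $0\le S^\circ\le Y$ and
\[
Y^{1/2}(I+B_2B_2^\top Y)^{-1}=(I+Y^{1/2}B_2B_2^\top Y^{1/2})^{-1}Y^{1/2}.
\]
Thus $\mathcal M^{-1}$ is bounded on $\mathcal Z(s)$, uniformly for a.e.\ $s$. The same holds, with $\Lambda\ge I/4$, within a fixed distance of $\mathcal Z(s)$. In that region we can eliminate $U,V$, and \eqref{eq:lyap} becomes an ordinary differential equation with bounded right side, uniformly Lipschitz in $(P_1,P_2)$.

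The set $\mathcal Z(s)$ is the image of a fixed compact set under congruence by $P_0(s)^{1/2}$, so it depends continuously on $s$. Hence there is $h>0$ with the following property. Any solution on $[s,T]$ whose value at $s$ lies in $\mathcal Z(s)$ extends uniquely to $[s_-,T]$, where $s_-=\max(t,s-h)$. The new feedbacks are uniformly bounded. Decreasing $h$, we may assume that $g(s_-,s)\le1$ always.

\textbf{Step 2: continuation.} Suppose that a solution exists on $[s,T]$ with $g(s,T)\le G-1$. This is true for $s=T$. By Lemma \ref{lem:local}, its value at $s$ lies in $\mathcal Z(s)$, so it extends to $[s_-,T]$. For a trajectory with $v=VX$ and $X(s_-)=0$, the free response from $X(s)$ has norm $|X(s)|_D\le|X(s)|_{P_2}\le\|\hat u\|_{[s_-,s]}$. Since $G\ge2$,
\[
g(s_-,T)\le\max\{g(s_-,s),g(s,T)\}+1\le G .
\]
Lemma \ref{lem:boot} improves this to $g(s_-,T)\le G-1$. After finitely many steps we reach $t$. Local uniqueness along this solution shows that \eqref{eq:lyap}--\eqref{eq:gain} has no other solution, even without the sign condition on $\Lambda$. This proves (i).

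\textbf{Step 3: the affine terms.} Equations \eqref{eq:off} are linear in $(U_0,V_0)$ with the same matrix $\mathcal M$. They express the offsets as bounded linear functions of $(\eta_1,\eta_2,\zeta_1,\zeta_2,\sigma)$ and their expectations. After substitution, \eqref{eq:bsde} is a mean-field BSDE with a Lipschitz generator and a square-integrable free term. Such an equation has a unique square-integrable adapted solution \cite{BLP}. This proves (ii), and (iii) follows from Lemma \ref{lem:ver}.
\end{proof}

\begin{rmk}
The constants in \eqref{eq:crit} do not depend on $n,n_u,n_v$, on the horizon, or on the size of the coefficients. The affine terms do not enter the condition. Computing $\cN_K$ requires only the standard LQ Riccati equations and linear equations.
\end{rmk}

\subsection{Sharpness of the Attenuation Ratio}

The examples are built from a scalar recursion. The notation of this subsection is independent of Section 3. Fix $\kappa\ge2$. For complex numbers $h_1,\dots,h_m$ of modulus less than one, put $M_0=\tau_0=0$ and
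\begin{equation}\label{eq:tau}
M_k=M_{k-1}+2h_k,\qquad\tau_k=\frac{(1+|h_k|^2)\tau_{k-1}+2\bar h_k}{1+|h_k|^2+2h_k\tau_{k-1}} .
\end{equation}
Each step is an automorphism of the unit disc, so $|\tau_k|<1$. Define
\[
y_k=\frac{\bar h_k(1+h_k\tau_{k-1})}{(1-|h_k|^2)(1-\tau_{k-1}M_{k-1})},\quad p_k=1-2y_k(M_{k-1}+h_k),\quad d_k=|1-y_kM_{k-1}|^2-\kappa^2|y_k|^2 .
\]
Call the sequence \emph{admissible} if $\tau_{k-1}M_{k-1}\ne1$, $\re p_k>0$ and $d_k>0$ for $1\le k\le m$.

\begin{lem}\label{lem:seq}
For some $m\le\frac12\kappa\log\kappa+O(\kappa)$ there is a continuous path of admissible sequences from the zero sequence to one with
\begin{equation}\label{eq:end}
(1-|h_m|^2)\,d_m>\kappa^2\re p_m .
\end{equation}
\end{lem}

\begin{proof}
We move $h_1,h_2,\dots$ in turn from zero to their final values along straight lines. Entries not yet moved have $p_k=d_k=1$. When moving $h=h_k$, write $M=M_{k-1}$ and $\tau=\tau_{k-1}$. Suppose that
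\begin{equation}\label{eq:safe}
|h|\le\frac{|1-\tau M|}{\kappa+3|M|+4} .
\end{equation}
Since $|1-\tau M|\le1+|M|$, we get $|y_k|\le(\kappa+2|M|+3)^{-1}$. Hence $\re p_k>0$ and $d_k>0$. The lower bounds for $|1-\tau M|$ given below also hold after a partial step.

\textbf{Imaginary steps.} Take $l=\lceil\kappa\rceil$ steps $h=i/(8l)$. Here $|M|\le1/4$ and $|1-\tau M|\ge3/4$, so \eqref{eq:safe} holds. We arrive at $M=i/4$ and $\tau=-i\vartheta$, where $\vartheta=\tanh(2l\artanh\frac1{8l})\in[\frac15,\frac14]$.

\textbf{Real steps.} After further positive real steps $h_j$, with $x=2\sum h_j$, we have
\[
M=x+\frac i4,\qquad\tau=\frac{r-i\vartheta}{1-i\vartheta r},\qquad r=\tanh\Big(2\sum\artanh h_j\Big)\in[\tanh x,1).
\]
Therefore
\[
(1-\tau M)(1-i\vartheta r)=\big(1-rx-\tfrac\vartheta4\big)+i\big(\vartheta x-(\vartheta+\tfrac14)r\big).
\]
The real part exceeds $0.4$ for $x\le\frac12$ and is below $-0.3$ for $x\ge\frac32$. In between, the imaginary part is at most $\vartheta(x-2\tanh x)\le-0.06$. Also $|\tau|\ge r$, so $|\tau M|\ge x\tanh x\ge x-1$. Altogether,
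\[
|1-\tau M|\ge\psi(x):=\max\{1/20,\,x-2\}.
\]
Thus the step $h=\psi(x)/(\kappa+3x+5)$ satisfies \eqref{eq:safe}. After $O(\kappa)$ such steps we have $x\ge3$. From then on each step increases $(\kappa+11)\log(x-2)+3(x-2)$ by at least $2/(1+2/\kappa)$, because $\log(1+w)\ge w/(1+w)$. So $\frac12\kappa\log\kappa+O(\kappa)$ steps give $|1-\tau M|\ge x-2\ge10\kappa$.

\textbf{The last step.} Take $h_m=-\lambda\bar\tau/|\tau|$ and increase $\lambda$ from $0$. Then
\[
y_m=\frac{\chi\tau}{\tau M-1},\qquad y_m(M+h_m)=\chi\Big(1+\frac{1-\lambda|\tau|}{\tau M-1}\Big),\qquad\chi=\frac{\lambda(1-\lambda|\tau|)}{|\tau|(1-\lambda^2)} .
\]
Hence $\re p_m\le1-1.8\chi$. Since $\chi\to\infty$ as $\lambda\to1$, $\re p_m$ has a first zero $\lambda_*<1$. On $[0,\lambda_*]$ we have $\chi\le5/9$. There $|y_mM|\le1.1\chi\le11/18$ and $\kappa|y_m|\le1/18$, so $d_m>0.1$. Stopping just before $\lambda_*$ gives \eqref{eq:end}.
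\end{proof}

\begin{thm}\label{thm:ex}
There is an absolute constant $C_0$ with the following property. For every $\kappa\ge2$ there is a system of dimension $n\le\kappa\log\kappa+C_0\kappa$, satisfying Assumption \ref{ass}, that has $\gamma_\infty\le1/\kappa$ and no closed-loop Nash equilibrium at $\gamma=1$. It has $n_u=n_v=2$ and time-varying coefficients, and it has no diffusion, mean-field or affine terms.
\end{thm}

\begin{proof}
We construct a system $\dot X=AX+Bu+Cv$ on $\mathbb C^m$ with scalar complex inputs, and regard it as a real system of dimension $2m$.

\textbf{Step 1: stationary solutions.} Let $h=(h_1,\dots,h_m)^\top$ lie on the path of Lemma \ref{lem:seq}. Put $a_k=(-1)^{k-1}$, $E=\diag(q,q^2,\dots,q^m)$ with $q>0$ small, $U=\sqrt2a^\top E$ and $V=\sqrt2h^\top E$. Define Hermitian $Y,S$ and the coefficients by
\begin{gather}
E^2Y+YE^2=U^*U,\qquad E^2S+SE^2=U^*U-V^*V,\notag\\
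B=-Y^{-1}U^*,\qquad C=S^{-1}V^*,\qquad A=-E^2-BU-CV.\label{eq:coef}
\end{gather}
We claim that, for small $q$ and all $h$ on the path, $Y>0$, $S>0$, $-A$ is Hurwitz, and the solution of
\begin{equation}\label{eq:H}
AH+HA^*=BB^*-\kappa^2CC^*
\end{equation}
is positive definite. We also claim that, at the end of the path,
\begin{equation}\label{eq:gap}
S_{mm}>\kappa^2(H^{-1})_{mm} .
\end{equation}

All limits as $q\to0$ below are uniform on the compact path. We have
\[
S_{kj}=(a_ka_j-\bar h_kh_j)\frac{2q^{j+k}}{q^{2j}+q^{2k}},
\]
and $Y$ is the case $h=0$. Thus $Y\to I$ and $S\to\diag(1-|h_k|^2)$, while $E^{-1}SE$ tends to an invertible lower triangular matrix. Write $B=-\sqrt2E\mathsf b$ and $C=\sqrt2E\mathsf c$. Then $E^{-1}YE\,\mathsf b=a$ and $E^{-1}SE\,\mathsf c=\bar h$. In the limit $\mathsf b_k=1$ and
\[
\mathsf c_k=\frac{\bar h_kg_{k-1}+f_{k-1}}{1-|h_k|^2},\qquad\text{where}\quad f_k=2a_k\sum_{j\le k}a_j\mathsf c_j,\quad g_k=1+2\sum_{j\le k}h_j\mathsf c_j .
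\]
Since $f_k=2\mathsf c_k-f_{k-1}$ and $g_k=g_{k-1}+2h_k\mathsf c_k$, induction and \eqref{eq:tau} give $g_k\ne0$ and $f_k=\tau_kg_k$.

The matrix $\hat A=E^{-1}AE^{-1}$ equals $-I+2\mathsf ba^\top-2\mathsf ch^\top$. In the limit its entries are $-\delta_{kj}+2\beta_k\alpha_j$, with rows $\beta_k=(1,\mathsf c_k)$ and columns $\alpha_j=(a_j,-h_j)^\top$. Put
\[
R_k=I-2\sum_{j<k}\alpha_j\beta_j=\begin{pmatrix}a_k&a_kf_{k-1}\\M_{k-1}&g_{k-1}\end{pmatrix},\qquad\beta_k'=\big(a_k(1-y_kM_{k-1}),\ y_k\big).
\]
Direct multiplication gives $\beta_k'R_k=\beta_k$. Let $\mathsf L$ be unit lower triangular with $\mathsf L_{kj}=2\beta_k'\alpha_j$ for $j<k$. Then
\begin{equation}\label{eq:rows}
\sum_j\mathsf L_{kj}\beta_j=\beta_k+\beta_k'(I-R_k)=\beta_k' .
\end{equation}
It follows that, in the limit, $\mathsf L\hat A$ is upper triangular with diagonal entries $-1+2\beta_k'\alpha_k=p_k$.

For Hermitian $\Xi$ and $H$, the equation $AH+HA^*=E\Xi E$ is equivalent to
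\[
\hat A\Omega^*+\Omega\hat A^*=\Xi,\qquad\Omega=E^{-1}HE,\qquad\Omega_{jk}=q^{2(k-j)}\overline{\Omega_{kj}}\quad(j\le k).
\]
This is a square real-linear system for the lower triangular part of $\Omega$, whose diagonal is real. Its coefficients are continuous up to $q=0$. At $q=0$ it says that the lower triangular matrix $(\mathsf L\Omega)(\mathsf L\hat A)^*$ plus its adjoint equals $\mathsf L\Xi\mathsf L^*$. This has exactly one solution, and that solution satisfies $2\Omega_{kk}\re p_k=(\mathsf L\Xi\mathsf L^*)_{kk}$. Consequently
\[
H\longrightarrow\diag\Big(\frac{(\mathsf L\Xi\mathsf L^*)_{kk}}{2\re p_k}\Big)\qquad(q\to0).
\]
For $\Xi=I$ the limit is positive definite, so $-A$ is Hurwitz by Lyapunov's theorem. Equation \eqref{eq:H} corresponds to $\Xi=2(\mathsf b\mathsf b^*-\kappa^2\mathsf c\mathsf c^*)$. By \eqref{eq:rows}, its solution tends to $\diag(d_k/\re p_k)>0$. Finally, \eqref{eq:end} gives \eqref{eq:gap}. Fix $q$ so small that all the claims hold.

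\textbf{Step 2: a finite-horizon system.} Let a prime denote differentiation in backward time. With $\gamma=1$, $S=-P_1^{\rm m}$ and $Y=P_2^{\rm m}$, the mean blocks of \eqref{eq:lyap}--\eqref{eq:gain} are
\begin{equation}\label{eq:det}
\begin{gathered}
Y'=\cA^*Y+Y\cA+Q^*Q+U^*U,\qquad S'=\cA^*S+S\cA+Q^*Q+U^*U-V^*V,\\
U=-B^*Y,\qquad V=C^*S,\qquad\cA=A+BU+CV .
\end{gathered}
\end{equation}
We follow these together with the standard $H_\infty$ equation
\[
Z'=A^*Z+ZA+Q^*Q-Z(BB^*-\kappa^2CC^*)Z .
\]
All three matrices start at zero. We choose the coefficients on three consecutive intervals.

On the first interval, of length one, take $A,B,C$ zero and $Q^*Q$ equal to the matrix $Y$ of Step 1. At its end $S=Y=Z$. These are the stationary values for $h=0$, since $H=Y^{-1}$ solves \eqref{eq:H} when $C=0$.

On the second interval take $Q=0$, and let $h$ run slowly along the path. Keep $U,Y,B$ fixed and put $V=\sqrt2h^\top E$. Solve the linear equation $S'=-E^2S-SE^2+U^*U-V^*V$. Define $C$ and $A$ from this $S$ by \eqref{eq:coef}, and solve
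\[
H'=-AH-HA^*+BB^*-\kappa^2CC^*
\]
with initial value $Y^{-1}$. As the speed tends to zero, first $S$ and then $H$ stay uniformly close to their stationary values from Step 1. Indeed, the frozen linear equations are exponentially stable, uniformly on the compact path. So over each time step of a suitable fixed length the error is halved, up to a term that tends to zero with the speed.

For a small speed, therefore, $S$ and $H$ remain positive definite, and \eqref{eq:gap} holds at the end of the interval. By construction $(S,Y)$ solves \eqref{eq:det} and $Z=H^{-1}$.

On the third interval take $A,B,Q$ zero and $C=e_m$, the last coordinate vector. After time $r$, the matrix $S^{-1}$ has decreased by $re_me_m^*$, and $H$ has decreased by $\kappa^2re_me_m^*$. Let the interval have length $1/S_{mm}$, evaluated at its start. Then $S$ blows up at its end, while $H$ stays positive definite by \eqref{eq:gap}.

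All coefficients are bounded, and $Z$ exists on the whole horizon. Completing squares with $K=-B^*Z$ gives $\|L_K\|\le1/\kappa$. By Lemma \ref{lem:ver}(ii), a closed-loop Nash equilibrium would give a bounded solution of the real form of \eqref{eq:det} on the whole horizon. That equation is locally Lipschitz and its solution blows up, so there is no equilibrium.
\end{proof}

Let $\kappa_n$ be the infimum of the numbers $\kappa$ such that Problem \ref{pro} is solvable for every $\gamma>\kappa\gamma_\infty$ and every $n$-dimensional system satisfying Assumption \ref{ass}. The horizon and the input dimensions are arbitrary.

\begin{thm}\label{thm:order}
The number $\kappa_n$ is finite for every $n$, and
\[
1\le\liminf_{n\to\infty}\frac{\kappa_n\log n}{n}\le\limsup_{n\to\infty}\frac{\kappa_n\log n}{n}\le16 .
\]
\end{thm}

\begin{proof}
If $\gamma>\kappa\gamma_\infty$, choose $K$ with $\|L_K\|\le\gamma/\kappa$. By \eqref{eq:Nn}, condition \eqref{eq:crit} holds when $Ce^{2cn/\kappa}\le\kappa$. For fixed $n$ this is true for large $\kappa$. For $\kappa=\lambda n/\log n$ with $\lambda>2c$, it is true for large $n$. Since $c>8$ is arbitrary, the upper bound follows.

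Now let $\kappa=\lambda n/\log n$ with $0<\lambda<1$. For large $n$ the system of Theorem \ref{thm:ex} has dimension at most $n$. Add state coordinates with zero coefficients until the dimension is $n$. This preserves both the bound $\gamma_\infty\le1/\kappa$ and the blow-up in \eqref{eq:det}. Hence $\kappa_n\ge\kappa$.
\end{proof}

\begin{rmk}
The lower bound already occurs in the deterministic time-varying problem of \cite{LAH}. So mean-field coupling, affine terms and controlled diffusion do not change the worst-case order. Sharpness refers to the worst case over systems. For an individual system, \eqref{eq:crit} is only a sufficient condition.
\end{rmk}

\section{Conclusion}

For finite-horizon mean-field systems with bounded deterministic coefficients and affine terms, condition \eqref{eq:crit} makes the CDREs and the offset equations uniquely solvable and yields a closed-loop $H_2/H_\infty$ equilibrium. In dimension $n$, the attenuation ratio needed to guarantee such an equilibrium has order exactly $n/\log n$. We have not optimized the constant $C$, and we have not determined whether $\kappa_n\log n/n$ converges. The worst case among time-invariant systems, and the infinite-horizon problem, are also left for further study.

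\end{document}
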